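\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=2.75cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Constructing Simpson Conversions]{Constructing Simpson Conversions \\ in $\mathbf{2 \times 2 \times 2}$ Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Linusson and Stamps' characterisation of Simpson conversion in $2\times2\times2$ contingency tables. Their proof depends on examples found by computer in $112$ cases. We replace these with two constructions, which use neither a computer nor the list of triangulations of the cube.
\end{abstract}

\maketitle

\section{Introduction}

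Simpson reversal occurs when two $2\times2$ contingency tables show the same association and their sum shows the opposite one. The association of such a table can be drawn as a diagonal of a square, namely the one whose entries have the larger product. In the same way, a generic $2\times2\times2$ table induces a triangulation of the cube, which \cite{BPS} use to describe the interactions among three genetic loci. When two tables induce a triangulation $A$ and their sum induces another triangulation $B$, they are said to form a \emph{Simpson conversion from $A$ to $B$}.

The main theorem of \cite{LS} says that such a conversion exists unless a parity condition fails at some vertex of the cube. The necessity of the condition is proved there by hand. For sufficiency, the $5476$ ordered pairs of triangulations are sorted by computer into $167$ symmetry classes, and a random search supplies an example for each of the $112$ classes that satisfy the condition. We know of no other proof.

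In this paper, we construct the conversions directly. On a logarithmic scale, a sum of two tables is close to their maximum, so it is enough to write a function inducing $B$ as the maximum of two functions inducing $A$. If $A$ and $B$ agree on two opposite faces, we use one function for each of those faces. If they do not, the parity condition says that all the changes of association go the same way, and then the two functions can be chosen to differ by an affine function.

Section~\ref{S:2D} contains the one fact we need about $2\times2$ tables, and Section~\ref{S:heights} sets up coordinates for functions on the cube. The characterisation, Theorem~\ref{thm:main}, is proved in Section~\ref{S:conversion}. We close with two remarks in Section~\ref{S:remarks}.

\section{Simpson Reversal on a Square}\label{S:2D}

As in \cite[Section~5]{LS}, all tables have positive entries. The following lemma is a reformulation of \cite[Lemma~5.1]{LS} in terms of the share of each entry that comes from the first table. We give it a different proof.

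\begin{lemma}\label{square}
Let $F$ and $G$ be tables on a square with diagonals $vv'$ and $ww'$, and put $H=F+G$ and $p=F/H$, entry by entry. Suppose that
$$F_vF_{v'}>F_wF_{w'},\qquad G_vG_{v'}>G_wG_{w'},\qquad H_vH_{v'}<H_wH_{w'}.$$
Then $p_v$ and $p_{v'}$ lie strictly between $p_w$ and $p_{w'}$. In particular, if $x$ is a vertex with neighbours $y$ and $y'$, then $p_y-p_x$ and $p_{y'}-p_x$ are nonzero, and they have opposite signs exactly when $x\in\{v,v'\}$.
\end{lemma}

\begin{proof}
Dividing the first two inequalities by the third shows that
$$(z-p_v)(z-p_{v'})-(z-p_w)(z-p_{w'})$$
is positive at $z=0$ and at $z=1$. This expression is affine in $z$, so it is positive on $[0,1]$. Hence $(z-p_w)(z-p_{w'})<0$ for $z=p_v$ and for $z=p_{v'}$.
\end{proof}

\section{Height Functions and Triangulations}\label{S:heights}

We take $V=\{-1,1\}^3$ as the vertex set of the cube and of its triangulations, and we write $v^i$ for the neighbour of $v\in V$ obtained by negating the $i$th coordinate. The indices $i,j,k$ always stand for $1,2,3$ in some order.

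A \emph{cell} of a height function $f:V\to\R$ is a set $\{x\in V \mid \ell(x)=f(x)\}$, where $\ell$ is affine and $\ell\geq f$ on $V$. If every cell is affinely independent, the cells are the simplices of a triangulation, which is said to be \emph{induced} by $f$, and also by the table $F=e^f$. Let $C_A$ be the set of height functions inducing $A$. It is defined by finitely many strict linear inequalities: the affine function that agrees with $f$ on a tetrahedron of $A$ must exceed $f$ at the other four vertices. Thus $C_A$ is open, and it is preserved by positive scaling and by adding affine functions.

We use two standard facts about the cube, both of which also belong to the setup of \cite{LS}.
\begin{itemize}
\item Every triangulation $A$ of the cube is regular, that is, $C_A\neq\emptyset$; see \cite{DL} or \cite{DRS}.
\item The minimal affinely dependent subsets of $V$ are the faces $x_i=\pm1$, the rectangles $x_j=\pm x_k$, and the bipyramids $\{v,-v,v^1,v^2,v^3\}$; see \cite[Example~3.9]{BPS}.
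\end{itemize}

Every height function can be written uniquely as
$$f(x)=a_1x_2x_3+a_2x_1x_3+a_3x_1x_2+t\,x_1x_2x_3+(\text{affine}).$$
We call $(a_1,a_2,a_3;t)$ the \emph{coefficients} of $f$. Up to normalisation, they are the interaction coordinates of \cite{BPS}. The two faces $x_i=\varepsilon$, where $\varepsilon=\pm1$, are the faces \emph{in direction $i$}, and on them
\begin{equation}\label{E:face}
f(x)=(a_i+\varepsilon t)\,x_jx_k+(\text{affine}).
\end{equation}

\begin{definition}
In a triangulation, the \emph{sign} of a face in direction $i$ is the common value of $x_jx_k$ at the two ends of its diagonal. A coefficient $a_i$ of a height function is \emph{dominant} if $|a_i|>|t|$.
\end{definition}

If $f\in C_A$, then by \eqref{E:face} the number $a_i+\varepsilon t$ is nonzero, and its sign is the sign of the face $x_i=\varepsilon$ in $A$. Hence $a_i$ is dominant exactly when the two faces in direction $i$ have the same sign in $A$, and in that case $a_i$ has this sign too.

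\section{Simpson Conversion on the Cube}\label{S:conversion}

Fix triangulations $A$ and $B$. We call the pair $(A,B)$ \emph{feasible} if there are two tables inducing $A$ whose sum induces $B$. A face is \emph{reversed} if it has different diagonals in $A$ and $B$. A vertex is an \emph{obstruction} if all three faces containing it are reversed and it lies on an odd number of face diagonals of $A$.

\subsection{Three Lemmas on Height Functions}

The first lemma is the usual passage from sums to maxima in tropical geometry; see \cite{Viro}.

\begin{lemma}\label{max}
If $f,g\in C_A$ and $\max(f,g)\in C_B$, then $(A,B)$ is feasible.
\end{lemma}

\begin{proof}
The tables $e^{Nf}$ and $e^{Ng}$ induce $A$ for all $N>0$. As $N\to\infty$, the function $\frac1N\ln(e^{Nf}+e^{Ng})$ tends to $\max(f,g)$, so it eventually lies in the open cone $C_B$.
\end{proof}

The second lemma is a tropical analogue of a result of \cite[Proposition~2.2]{ARSZ}, by which a $2\times2\times2$ table with positive association on all six faces is a sum of two nonnegative tables of rank one. For maxima, a single formula suffices.

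\begin{lemma}\label{fold}
If a height function $r$ has coefficients $(c_1,c_2,c_3;u)$ with $c_i>|u|$ for all $i$, then $r=\ell+|d|$ for some affine functions $\ell$ and $d$.
\end{lemma}

\begin{proof}
Put
$$d=c_1(x_2+x_3)+c_2(x_1+x_3)+c_3(x_1+x_2)-2u,$$
and let $m=\frac12(x_1+x_2+x_3-x_1x_2x_3)\in\{-1,1\}$ be the value taken by the majority of the coordinates. Since $m\cdot(x_j+x_k)=1+x_jx_k$ on $V$, we have
$$md=c_1(1+x_2x_3)+c_2(1+x_1x_3)+c_3(1+x_1x_2)-2um.$$
The right side has the same coefficients as $r$. It is at least $2\min_i c_i-2|u|>0$, because every vertex has two equal coordinates. Hence $md=|d|$, and $r-|d|$ is affine.
\end{proof}

The third lemma allows us to make dominant coefficients as large as we like.

\begin{lemma}\label{stretch}
Suppose that the four coefficients of $f\in C_A$ have distinct absolute values. For $\lambda\geq1$, let $f_\lambda$ be obtained from $f$ by multiplying all dominant coefficients by $\lambda$. Then $f_\lambda\in C_A$.
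\end{lemma}

\begin{proof}
We may assume that $f$ has a dominant coefficient and no affine part. The cones of different triangulations are open and disjoint, so by connectedness it suffices to show that every $f_\lambda$ induces some triangulation. Fix $\lambda$ and let $(a_1,a_2,a_3;t)$ be the coefficients of $f_\lambda$. Their absolute values are still distinct, and $\max_i|a_i|>|t|$.

No cell contains a face, by \eqref{E:face} and because $a_i\pm t\neq0$. No cell contains a rectangle $x_j=\pm x_k$, on which $f_\lambda=(a_j\pm a_k)x_ix_k+(\text{affine})$ with $a_j\pm a_k\neq0$.

Finally, suppose that an affine function $\ell\geq f_\lambda$ agrees with $f_\lambda$ on $\{v,-v,v^1,v^2,v^3\}$. The function
$$q(x)=\tfrac12\big(f_\lambda(x)+f_\lambda(-x)\big)=a_1x_2x_3+a_2x_1x_3+a_3x_1x_2$$
satisfies $q(x)\leq\ell(0)=q(v)$ for all $x\in V$. Its average over the rectangle $x_j=\pm x_k$ is $\pm a_i$, so $q(v)\geq\max_i|a_i|>|t|$. But the affine relation $2v+(-v)=v^1+v^2+v^3$ gives
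$$0=2f_\lambda(v)+f_\lambda(-v)-f_\lambda(v^1)-f_\lambda(v^2)-f_\lambda(v^3)=4\big(q(v)+t\,v_1v_2v_3\big),$$
a contradiction. Thus all cells are affinely independent.
\end{proof}

\subsection{Infeasible Pairs}

The next proof is the parity argument of \cite[Lemmas~5.2 and~5.5]{LS}, with its two cases treated at once.

\begin{lemma}\label{necessary}
If $(A,B)$ is feasible, then there is no obstruction.
\end{lemma}

\begin{proof}
Let $F$ and $G$ induce $A$, let $F+G$ induce $B$, and put $p=F/(F+G)$. Suppose that all three faces at $v$ are reversed. By Lemma~\ref{square}, the three numbers $p_{v^i}-p_v$ are nonzero, and the face diagonals of $A$ at $v$ correspond to the pairs of these numbers with opposite signs. The number of such pairs is $0$ or $2$.
\end{proof}

\subsection{Feasible Pairs}

There are two constructions, according to whether or not every direction has a reversed face.

\begin{lemma}\label{first}
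If some direction has no reversed face, then $(A,B)$ is feasible.
\end{lemma}

\begin{proof}
Let $i$ be such a direction, and take any $f\in C_A$ and $h\in C_B$. For $\varepsilon=\pm1$, the face $x_i=\varepsilon$ has the same sign in $A$ and $B$. By \eqref{E:face}, there are a number $\mu_\varepsilon>0$ and an affine function $\ell_\varepsilon$ with $h=\mu_\varepsilon f+\ell_\varepsilon$ on this face. The function
$$g_\varepsilon=\mu_\varepsilon f+\ell_\varepsilon-M(1-\varepsilon x_i)$$
lies in $C_A$ and equals $h$ on the face $x_i=\varepsilon$. For large $M$, it is less than $h$ on the opposite face. Hence $h=\max(g_1,g_{-1})$, and Lemma~\ref{max} applies.
\end{proof}

\begin{lemma}\label{second}
If every direction has a reversed face and there is no obstruction, then $(A,B)$ is feasible.
\end{lemma}

\begin{proof}
Choose a reversed face in each direction $i$, and let $\sigma_i$ be its sign in $B$. The three faces meet in a vertex $v$, which lies on the diagonal of $A$ in the $i$th face exactly when $\sigma_iv_jv_k=-1$. As $v$ is not an obstruction, this happens for an even number of $i$, so
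$$\sigma_1\sigma_2\sigma_3=(\sigma_1v_2v_3)(\sigma_2v_1v_3)(\sigma_3v_1v_2)=1.$$
This holds for every choice of the three faces, so all reversed faces in direction $i$ have the same sign $\sigma_i$ in $B$. The symmetry $x\mapsto(\sigma_1x_1,\sigma_2x_2,\sigma_3x_3)$ of the cube multiplies the signs in direction $i$ by $\sigma_j\sigma_k=\sigma_i$. After applying it, we may assume that \emph{every reversed face is negative in $A$ and positive in $B$}.

Choose $f\in C_A$ and $h\in C_B$, with coefficients $(a_1,a_2,a_3;t)$ and $(b_1,b_2,b_3;s)$. Since the cones are open, we may assume that each list has distinct absolute values. Consider a direction $i$. One of its faces is negative in $A$ and positive in $B$, so $a_i<0$ if $a_i$ is dominant, and $b_i>0$ if $b_i$ is dominant. The opposite face cannot be both positive in $A$ and negative in $B$. Thus the two faces are both negative in $A$ or both positive in $B$, which means that at least one of $a_i$ and $b_i$ is dominant.

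Now take $f_\lambda\in C_A$ and $h_\lambda\in C_B$ from Lemma~\ref{stretch}. By the previous paragraph, the first three coefficients of $h_\lambda-f_\lambda$ tend to $+\infty$ with $\lambda$, while the fourth remains $s-t$. For large $\lambda$, Lemma~\ref{fold} therefore gives affine functions $\ell$ and $d$ with
$$h_\lambda=f_\lambda+\ell+|d|=\max(f_\lambda+\ell+d,\ f_\lambda+\ell-d).$$
Both functions in the maximum lie in $C_A$, and Lemma~\ref{max} applies.
\end{proof}

\begin{example}
Let $A$ and $B$ be induced by functions with coefficients $(0,-2,-3;1)$ and $(3,0,2;-1)$. The reversed faces are $x_1=-1$, $x_2=-1$, and $x_3=\pm1$, and each changes from negative to positive. With $\lambda=2$, the difference $h_\lambda-f_\lambda$ has coefficients $(6,4,10;-2)$, so Lemma~\ref{fold} applies. For large $N$, the tables $e^{N(f_2+d)}$ and $e^{N(f_2-d)}$ form a conversion from $A$ to $B$, where
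$$f_2=-4x_1x_3-6x_1x_2+x_1x_2x_3\quad\text{and}\quad d=14x_1+16x_2+10x_3+4.$$
\end{example}

Lemmas~\ref{necessary}, \ref{first}, and~\ref{second} show that $(A,B)$ is feasible exactly when there is no obstruction. This is the main theorem of \cite{LS}.

\begin{theorem}[Linusson and Stamps]\label{thm:main}
For triangulations $A$ and $B$ of the cube, the following are equivalent.
\begin{enumerate}
\item There are two tables inducing $A$ whose sum induces $B$ (for $A\neq B$, a Simpson conversion from $A$ to $B$).
\item No vertex lies on an odd number of face diagonals of $A$ while all three faces containing it have the opposite diagonal in $B$. \qed
\end{enumerate}
\end{theorem}

\section{Additional Remarks}\label{S:remarks}

The conditions on the two tables and their sum are open, and they are unchanged when both tables are multiplied by the same positive constant. Every feasible pair can therefore be realised by tables of positive integer counts.

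In \cite[Section~6.2]{LS} it is asked when a table inducing $A$ and a table inducing $A'$ can have a sum inducing $B$. The proofs of Lemmas~\ref{max} and~\ref{first} never use that the two summands induce the same triangulation. They show that such tables exist whenever $B$ agrees with $A$ on one face and with $A'$ on the opposite face. We do not attempt a characterisation of all feasible triples here.

\end{document}
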